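# A short proof of perfect simulation for correlated Poisson random variables conditioned to be positive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Kendall gave a coupling-from-the-past algorithm for finitely many correlated Poisson random variables, each of positive mean, conditioned all to be positive. We give a short, self-contained proof of their theorem that the algorithm halts almost surely and has exactly the required output distribution. Both conclusions come from one limit, obtained by conditioning the random input on an event in the remote past. The proof uses no funnelling property, no separate argument for almost sure coalescence, and no convergence theorem for Markov chains.

## 1 Introduction

A Markov chain Monte Carlo (McMC) run of fixed length generally retains some trace of its starting point. *Coupling from the Past* (CFTP), due to Propp and Wilson [10], removes this bias by starting further and further back, until the state at time 0 no longer depends on the starting state. Kendall [6] and Kendall and Møller [7] extended the method by means of a stationary dominating process. Kendall and Thönnes [8] then applied it to Boolean models conditioned to cover finitely many points.

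Cai and Kendall [2] recast the coverage problem in terms of correlated Poisson random variables conditioned to be positive. Their main result is that their algorithm `CFTP-CCP` halts almost surely and returns an exact sample. (This is Theorem 2 of the 1999 report, the version we follow throughout.) Their proof has the usual shape of a dominated CFTP argument [6, 7]:

- A case analysis shows that bounding processes with different starting times are nested ("funnelling").
- A probability estimate and the Borel–Cantelli lemma show that coalescence is almost sure.
- A general theorem on extended state spaces identifies the output, using convergence of the target chain to equilibrium.

Huber's criterion [5] replaces convergence by a local correctness condition, but it still requires almost sure termination to be proved separately.

Here we prove the same theorem, for the same algorithm, without these three steps. We assume only that each of the variables has positive mean, since otherwise the conditioning is undefined. The idea is to *condition* on an event that resets the algorithm, rather than wait for one to occur. Given a reset to state $y$ at time $-n$, the algorithm is certain to halt, and its result is distributed as the target chain run from $y$ for time $n$. As $n\to\infty$ the conditioning loses its effect. Averaging over $y$ with respect to the target distribution then yields termination and exactness together.

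The ingredients have earlier sources. The algorithm and the target chain are from [2], and Lemmas 1 and 2 below are compact versions of observations made there, proved here in full. Cross-over bounding processes go back to [4, 6], and trapping a single trajectory between bounds is the reasoning of [10]. Our reset is a *renovating event* in the sense of Borovkov and Foss [1]; see Foss and Tweedie [3] for the connection with CFTP. A similar event appears in the coalescence proof of [2]. Lemma 4 is the textbook argument that independent sequences are mixing. Our contribution is the conditioning and averaging argument, which we have not seen used for this purpose.

Section 2 describes the distribution, the target chain and the algorithm. Section 3 contains the proof, and §4 makes some closing comments.

## 2 Correlated Poisson random variables and the positivity condition

Let $S=\{1,\dots,k\}$ and let $\mathcal A$ be a family of non-empty subsets of $S$, with finite rates $\mu_A\ge 0$ for $A\in\mathcal A$. One may take all non-empty subsets, or discard those of rate zero; both conventions occur in [2]. We assume that every $i\in S$ lies in some $A$ with $\mu_A>0$.

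Let $\rho$ be the law of a vector of independent Poisson variables with means $\mu_A$. For a vector $x=(x_A:A\in\mathcal A)$ of non-negative integers, put

$$X_i(x)=\sum_{B:\,i\in B}x_B,\qquad c_A(x)=\min_{i\in A}X_i(x).$$

Under $\rho$, the variables $X_1,\dots,X_k$ are *correlated Poisson random variables*. Set

$$\Omega=\{x: X_i(x)\ge1\text{ for all }i\in S\},\qquad \pi=\rho(\,\cdot\mid\Omega).$$

The task is to sample $(X_1,\dots,X_k)$ under $\pi$. In a Boolean model, $x_A$ counts the grains that cover exactly the subset $A$ of the conditioning points.

Vectors are compared coordinatewise, and $e_A$ denotes the unit vector at $A$. Since $x_A$ is a summand of $X_i(x)$ for every $i\in A$,

$$c_A(x')\ \ge\ c_A(x)+(x'_A-x_A)\qquad\text{whenever }x\le x'. \tag{1}$$

### 2.1 McMC for the conditional distribution

The random *input* consists of the following independent processes on $(-\infty,0]$.

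- For each $A\in\mathcal A$, individuals of type $A$ arrive in a Poisson process of rate $\mu_A$ and have independent exponential lifetimes of mean 1. The number alive at time $t$ is $Y_A(t)$.
- For each $A\in\mathcal A$, there is a unit-rate Poisson process $\mathcal Z_A$.

Thus $Y=(Y_A)$ is a stationary immigration-death chain with marginal law $\rho$. We discard a null set, so that bounded intervals contain finitely many incidents, no two incidents coincide, and none occurs at an integer time.

Given a starting time and value, the input drives a *perpetuation process* $V$ with values in $\{0,1\}^{\mathcal A}$:

- at a death in $Y_A$, set $V_A=1$ if $c_A(Y+V)\le1$;
- at an incident of $\mathcal Z_A$, set $V_A=0$ if $c_A(Y+V)>1$.

Here and below, tests use the values just before the incident, and nothing else is changed. Informally, $V_A=1$ records an individual kept beyond its lifetime because its removal would have violated positivity. The target chain is $W=Y+V$.

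### 2.2 CFTP for the conditional distribution

A *run of depth $m$* starts two $\{0,1\}^{\mathcal A}$-valued processes at time $-m$, from $L=(0,\dots,0)$ and $U=(1,\dots,1)$. It updates them until time 0 according to Table 1, which repeats the rules for $V$ for comparison.

| Incident and action | Test for $L_A$ | Test for $V_A$ | Test for $U_A$ |
|---|---|---|---|
| Death in $Y_A$: set to 1 if | $c_A(Y+U)\le1$ | $c_A(Y+V)\le1$ | $c_A(Y+L)\le1$ |
| Incident of $\mathcal Z_A$: set to 0 if | $c_A(Y+U)>1$ | $c_A(Y+V)>1$ | $c_A(Y+L)>L_A$ |

Table 1: Update rules

In the notation of [2], $L=V^{(m),min}$ and $U=V^{(m),max}$. The outer columns are the rules [*min-death*], [*min-perpetuation*], [*max-death*] and [*max-perpetuation*]. The last of these has two cases in [2], with test $c_A(Y+L)>1$ when $L_A=1$ and $c_A(Y+L)\ge1$ when $L_A=0$. The bottom right entry expresses both.

```
CFTP-CCP:
    for m = 1, 2, 4, ...
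        extend Y, Z back to time -m, keeping what was generated before
        perform the run of depth m
        if L(0) = U(0) then
            result <- Y(0) + L(0)
            halt and return (X_1(result), ..., X_k(result))
```

Table 2: The algorithm of Cai and Kendall

The depths $1,2,4,\dots$ may be replaced by any fixed, strictly increasing sequence of positive integers. In practice $Y$ is generated backwards by reversibility, but only the law of the input matters for the proof.

## 3 Properties of the algorithm

We begin with two elementary facts about the update rules.

**Lemma 1** *Let $V$ and $(L,U)$ be driven by the same input. If $L\le V\le U$ at some time, then this holds at all later times. The same is true of $L=V=U$.*

**Proof:** Suppose that $L\le V\le U$ just before an incident of type $A$. By (1),

$$c_A(Y+L)\le c_A(Y+V)\le c_A(Y+U).$$

At a death, the test for $L_A$ therefore implies the test for $V_A$, which implies the test for $U_A$. At an incident of $\mathcal Z_A$, the test for $V_A$ implies the test for $L_A$. If the test for $U_A$ succeeds while $V_A=1$, then (1) gives

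$$c_A(Y+V)\ge c_A(Y+L)+1-L_A>1,$$

so the test for $V_A$ succeeds as well. Hence the order is preserved.

If $L=V=U$, the three tests are identical, except at an incident of $\mathcal Z_A$ with $L_A=0$. In that case all three coordinates are 0 and remain so. □

**Lemma 2** *Started from $Y=y\in\Omega$ and $V=0$, the process $W=Y+V$ is a Markov chain on $\Omega$ with transitions*

$$w\to w+e_A\ \text{ at rate }\mu_A,\qquad w\to w-e_A\ \text{ at rate }w_A\,\mathbf 1\{c_A(w)>1\}. \tag{2}$$

*Its transition probabilities satisfy $\sum_{y\in\Omega}\pi(y)\,p_t(y,w)=\pi(w)$ for all $t\ge0$ and $w\in\Omega$.*

**Proof:** Arrivals raise $W_A$ at rate $\mu_A$. If $c_A(W)>1$, then deaths lower $W_A$ at rate $Y_A$ and incidents of $\mathcal Z_A$ lower it at rate $V_A$. The total rate is $W_A$, and $W$ stays in $\Omega$.

If $c_A(W)\le1$, then incidents of $\mathcal Z_A$ have no effect. Moreover $Y_A+V_A\le1$, so a death changes $(Y_A,V_A)$ from $(1,0)$ to $(0,1)$ and leaves $W$ unchanged.

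The jump rates of $W$ thus depend on the Markov chain $(Y,V)$ only through $W$, so $W$ is Markov with rates (2). It does not explode, because upward jumps have bounded rate and coordinates cannot fall below 0.

Every transition joins two states $w$ and $w+e_A$ with $w\in\Omega$. For such a pair $c_A(w+e_A)>1$, and the Poisson weights satisfy detailed balance:

$$\pi(w)\,\mu_A=\pi(w+e_A)\,(w_A+1).$$

As usual (compare [9, §3.7]), it follows that each path has the same $\pi$-weighted density as its time reversal. Hence $\pi(y)p_t(y,w)=\pi(w)p_t(w,y)$, and summing over $y$ completes the proof. □

Now fix $y$ with $\pi(y)>0$. For integers $n\ge1$, define the *reset event*

$$F_n=\big\{\,Y\equiv y\text{ on }[-n-1,-n],\text{ and every }\mathcal Z_A\text{ has an incident in this interval}\,\big\}.$$

Its probability does not depend on $n$:

$$\alpha=\mathbb P[F_n]=\rho(y)\prod_{A\in\mathcal A}e^{-\mu_A-y_A}(1-e^{-1})>0 .$$

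For $w\in\Omega$, let $E_w$ be the event that the algorithm halts with result $w$. We do not assume that halting is almost sure.

**Lemma 3** *For all $n\ge1$ and $w\in\Omega$, we have $\mathbb P[E_w\mid F_n]=p_n(y,w)$.*

**Proof:** Start $V$ from $V(-n)=0$. We claim that on $F_n$ the algorithm halts with result $Y(0)+V(0)$.

Consider a run of depth $m\ge n+1$. During $[-n-1,-n]$ there are no deaths, and (1) gives $c_A(Y+L)\ge c_A(y)+L_A>L_A$. So each $U_A$ is set to 0 by an incident of $\mathcal Z_A$, and stays there until time $-n$. Every run has $L\le U$, by Lemma 1 applied to any perpetuation process started at time $-m$. Therefore $L=V=U=0$ at time $-n$, and Lemma 1 gives $L(0)=V(0)=U(0)$. The algorithm thus halts at the first such depth, if not before.

A run of depth $m\le n$ has $L\le V\le U$ when it starts, and hence also at time 0. If it halts the algorithm, then again $L(0)=V(0)$. This proves the claim.

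The event $F_n$ concerns only the paths of $Y$ and $\mathcal Z$ up to time $-n$, and it forces $Y(-n)=y$. By the Markov property and Lemma 2, the conditional law of $Y(0)+V(0)$ given $F_n$ is $p_n(y,\cdot)$. □

Next we show that a remote reset has little effect on probabilities.

**Lemma 4** *If $E$ is any event determined by the input, then $\mathbb P[E\mid F_n]\to\mathbb P[E]$ as $n\to\infty$.*

**Proof:** For $j\ge1$, let $\xi_j$ record the arrivals in $(-j,-j+1]$, with their types and lifetimes, together with the incidents of each $\mathcal Z_A$ in that interval. The $\xi_j$ are independent and determine the input, while $F_n$ depends only on $\xi_{n+1},\xi_{n+2},\dots$.

Given $\varepsilon>0$, choose $r$ and an event $E'$ depending only on $\xi_1,\dots,\xi_r$ such that $\mathbb P[E\,\triangle\,E']<\varepsilon$. This is possible because such events form an algebra generating $\sigma(\xi_1,\xi_2,\dots)$. For $n\ge r$, the events $E'$ and $F_n$ are independent, so

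$$\big|\mathbb P[E\mid F_n]-\mathbb P[E]\big|\le\mathbb P[E\,\triangle\,E'\mid F_n]+\mathbb P[E\,\triangle\,E']<\varepsilon/\alpha+\varepsilon. \qquad\square$$

Termination and exactness now follow together.

**Theorem 1 (Cai and Kendall)** *Suppose that every $i\in S$ belongs to some $A\in\mathcal A$ with $\mu_A>0$. Then `CFTP-CCP` halts almost surely, and its result has law $\pi$. In particular, it returns an exact sample of the correlated Poisson random variables $(X_1,\dots,X_k)$ conditioned all to be positive.*

**Proof:** Fix $w\in\Omega$. By Lemmas 3 and 4, $p_n(y,w)\to\mathbb P[E_w]$ for every $y$ with $\pi(y)>0$. Lemma 2 and dominated convergence then give

$$\pi(w)=\sum_{y\in\Omega}\pi(y)\,p_n(y,w)\ \longrightarrow\ \mathbb P[E_w].$$

Thus $\mathbb P[E_w]=\pi(w)$. The events $E_w$ are disjoint and their probabilities sum to 1, so the algorithm halts almost surely, with a result of law $\pi$. □

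## 4 Conclusion

The only probabilistic property needed of the target chain, beyond the Markov property, was the invariance of $\pi$. Irreducibility was never used, so zero rates need no special treatment. Convergence to equilibrium, $p_n(y,w)\to\pi(w)$ for $\pi(y)>0$, appears as a by-product. The general extended state-space theorem, which serves as a tool in [2], is neither used nor reproved here.

Like the theorem it proves, the argument is qualitative. It uses only the positivity of the reset probability $\alpha$, which may be extremely small, and it gives no useful bound on running time at the low intensities where [2] reports slow coalescence.
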